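\documentclass[10pt,aps,pra]{revtex4-2}
\usepackage{amsmath,amssymb,amsthm,enumerate,hyperref}
\theoremstyle{remark}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\M}{\mathcal{M}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\opC}{\mathbb{C}_{\mathrm{Cl}}}
\newcommand{\opR}{\mathbb{R}_{\mathrm{Cl}}}
\newcommand{\inR}{\mathcal{R}_{\mathrm{Cl}}}
\newcommand{\sD}{\mathsf{D}}
\newcommand{\sG}{\mathsf{G}}
\newcommand{\fix}{\mathrm{fix}}
\newcommand{\val}{\mathrm{val}}
\newcommand{\ind}{\mathbf{1}}

\begin{document}
\title{The Masking Region of Measurement Channels\\ with Quantum Side Information Is Uncomputable}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
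An encoder measures channel side information (CSI) and sends a classical message, while hiding the channel state and the measurement outcome from the decoder. Pereg, Deppe, and Boche gave a regularized formula for the rate-leakage region, and a single-letter formula for measurement channels with classical CSI. We show that for measurement channels with quantum CSI, no algorithm approximates the region within any fixed number of bits, where the alphabets and dimensions are part of the input. This holds even when both the channel input and output are classical. In the original coding model, where the CSI measurement does not depend on the message, the capacity is uncomputable at every fixed leakage level. If the measurement may depend on the message, the region remains uncomputable, even for a family of channels whose capacity without masking is known explicitly.
\end{abstract}

\maketitle

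\section{Introduction}
A transmitter that adapts its signal to the state of a channel may disclose that state to the receiver. When the state holds private information, such as another user's transmission, this disclosure has to be limited. Gel'fand and Pinsker \cite{GP} determined the capacity of a classical channel with non-causal channel side information (CSI) at the encoder. Merhav and Shamai \cite{MS} added the masking requirement, and found a single-letter formula for the tradeoff between rate and leakage.

Several quantum versions have been studied. Boche, Cai, and N\"otzel \cite{BCN} obtained a regularized formula for classical-quantum channels with non-causal classical CSI. Dupuis \cite{Dupuis} let the transmitter share entanglement with the channel, and treated entanglement-assisted communication. Anshu, Hayashi, and Warsi \cite{AHW} derived achievable rates for such channels without assistance.

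Pereg, Deppe, and Boche \cite{PDB} introduced the masking problem studied here. Alice measures her CSI systems, and then encodes a classical message so that Bob learns little about the channel state and her measurement outcome. Their main theorem has two parts: a regularized formula for general channels, and a single-letter formula under two assumptions,
\begin{enumerate}[A)]
\item the channel output is classical, i.e., the channel is a measurement channel;
\item the CSI is classical.
\end{enumerate}
Their theorem leaves open whether assumption A alone yields a computable formula. One might expect that it does, since measurement channels are entanglement breaking, and their Holevo information is additive \cite{Shor}.

Uncomputability is known in other communication problems. It was shown for channels with memory \cite{EPG}, and for several problems in which the parties share an unbounded amount of entanglement \cite{LALS,Mestel,BMZ}. Recently, Xiao \cite{Xiao} proved that the quantum capacity of a memoryless channel is uncomputable. Related results for relay channels, interference channels, and the classical capacity of quantum channels are reviewed in \cite{Gauss}. The last of these already bears on the general formula in \cite{PDB}, but it requires a quantum output. None of these results concerns a single memoryless link whose receiver is classical and unassisted.

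In this paper, we show that assumption B cannot be removed, whichever computable formula one proposes. With quantum CSI, approximating the masking region of a given measurement channel within any fixed number of bits is as hard as the halting problem. Our channels have a classical input, and their only quantum operation is a Pauli measurement on finitely many halves of EPR pairs. Their sizes grow with the Turing machine. We give two families. For the first, the capacity in the model of \cite{PDB} is uncomputable at every leakage level, from perfect masking to no masking. For the second, the capacity without masking is an explicit rational number, and the difficulty comes from the masking requirement. The second result persists when Alice's measurement may depend on the message.

The proof starts from the undecidability theorem for subgroup tests, due to Bowen, Chapman, Lubotzky, and Vidick \cite{BCLV,BCV}. Its overall plan is shared with \cite{Xiao}: fixed points of words in permutations are encoded in an entropic quantity, and the permutations are recovered from nearly optimal inputs through random sampling. With a classical receiver, another mechanism has to produce the permutations. In our channels, Alice pairs the state systems of different channel uses by entanglement swapping \cite{ZZHE}. The main tool in the converse part is a monogamy inequality, uniform in the blocklength, which shows that no collective measurement does appreciably better than such a pairing. Its proof combines the complementarity of anticommuting observables \cite{WW,KPRLK} with the spectral method for intersecting families \cite{Friedgut}.

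\section{Definitions and Related Work}
\subsection{Notation, States, and Information Measures}
All alphabets and Hilbert spaces are finite, logarithms are to base $2$, and $[1:n]=\{1,\dots,n\}$. We write $H$ and $I$ for entropy and mutual information, $h$ for the binary entropy function, and $\ind\{\cdot\}$ for an indicator. The state $|\Phi\rangle$ of two registers of equal size consists of an EPR pair $(|00\rangle+|11\rangle)/\sqrt2$ on each pair of corresponding qubits.

On a register of $N$ qubits, define the Jordan-Wigner observables
\begin{align}
\gamma(a)=\mathsf{Z}^{\otimes(a-1)}\otimes\mathsf{X}\otimes\mathsf{I}^{\otimes(N-a)}\,,\qquad a\in[1:N].
\end{align}
We call $a$ a \emph{setting}, and index the settings by any convenient set of size $N$. These observables are real, square to the identity, and anticommute pairwise. If $\gamma(a)$ and $\gamma(a')$ are measured on the two halves of $|\Phi\rangle$, the outcomes are uniform. They are equal when $a=a'$ and independent otherwise.

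\subsection{Quantum Channel}
As in \cite{PDB}, a state-dependent channel is a quantum channel $\mathcal{N}_{EA\to B}$ together with a state $|\phi_{EE_0C}\rangle$. Alice controls the input $A$ and holds the CSI system $E_0$, the system $E$ enters the channel, and $C$ is to be masked from Bob. Different uses are independent. For a \emph{measurement channel} $\M_{EA\to Y}$, the output is a classical variable $Y$.

\begin{definition}
A \emph{Pauli measurement channel} is a measurement channel of the following form. The state $|\phi\rangle$ consists of EPR pairs, each joining a qubit of $E$ to a qubit of $E_0$ or of $C$. The channel reads $A$ in a fixed basis, so the input is classical, and it draws a random variable with rational probabilities. Depending on these two values, it measures commuting Pauli observables on $E$. The output is a function of the input, the random variable, and the outcomes.
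\end{definition}

Such a channel has a finite description, and the class is closed under tensor powers.

\begin{example}\label{ex:1}
Let $E$ contain a register with settings $u\in\{0,1\}^b$, maximally entangled with $E_0$, and $b$ further qubits, maximally entangled with $C$. The input is a label $u$ and a bit $f$. The channel measures $\gamma(u)$, obtains $(-1)^Z$, and outputs $Z\oplus f$. It also measures the other $b$ qubits in the computational basis, which yields a uniform string with a copy in $C$. With probability $\eta$, it outputs $u\oplus C$ as well. A constant label lets Alice predict $Z$, but exposes $C$. A random label hides $C$, but makes $Z$ hard to predict. Example~\ref{ex:2} shows how a joint measurement resolves this conflict.
\end{example}

\subsection{Coding}
\begin{definition}[see \cite{PDB}]\label{def:code}
A $(2^{nR},n)$ masking code consists of a POVM $\{T^v\}$ on $E_0^n$, input states $\rho^{m,v}_{A^n}$, and a decoder. The message $M$ is uniform on $[1:2^{nR}]$. Alice measures $E_0^n$, obtains $V$, and transmits $\rho_{A^n}^{M,V}$. The leakage rate is $\frac1nI(C^nV;B^n)$. A pair $(R,L)$ is achievable if, for all $\varepsilon,\delta>0$ and all large $n$, some code has error probability at most $\varepsilon$ and leakage rate at most $L+\delta$. The masking region $\opR(\mathcal{N})$ is the closure of the set of achievable pairs. The capacity-leakage function $\opC(\mathcal{N},L)$ is the supremum of $R$ in this region at leakage $L$, and $L=\infty$ stands for no masking requirement.
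\end{definition}

We use this definition unless stated otherwise. In a code with a \emph{message-dependent measurement}, the POVM is replaced by a family $\{T^{v|m}\}$, and the leakage rate is defined as before.

\subsection{Related Work}
Let $\inR(\mathcal{N})$ be the set of pairs such that
\begin{align}\label{eq:oneletter}
0\le R\le I(X;B)-I(X;S)\,,\qquad L\ge I(CS;XB)
\end{align}
for some measurement of $E_0$ with outcome $S$, some distribution $p_{X|S}$, and some input states $\varphi_A^{x,s}$. The statement in \cite{PDB} writes $\varphi_A^x$, while its leakage analysis uses $\varphi_A^{x,s}$. We take the more general form, so our upper bounds on $\inR$ cover both.

\begin{theorem}[see {\cite[Theorem 3]{PDB}}]\label{th:PDB}
$\,$
\begin{enumerate}[1)]
\item The masking region is the closure of $\bigcup_n\frac1n\inR(\mathcal{N}^{\otimes n})$.
\item For a measurement channel with classical CSI, $E_0\equiv S$ and $V=S^n$, it is given by the single-letter bounds (\ref{eq:oneletter}).
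\end{enumerate}
\end{theorem}

Our proofs do not use Theorem~\ref{th:PDB}. They use the following result on permutations. Let $\mathcal{G}$ be a finite set of generators. A \emph{word} is a string of \emph{letters} from $\mathcal{L}=\mathcal{G}\cup\mathcal{G}^{-1}$. An \emph{action} $\sigma$ on $[1:n]$ assigns a permutation to each generator, and $iw$ denotes the point reached from $i$ by applying the letters of $w$ from left to right. A \emph{subgroup test}, after averaging over its challenges, is a finite set of words $\mathcal{W}$ with a rational acceptance probability $\mathrm{acc}(\mathcal{B})\in[0,1]$ for each $\mathcal{B}\subseteq\mathcal{W}$. Its \emph{sofic value} is
\begin{align}
\sup_{n,\sigma}\ \frac1n\sum_{i=1}^n\mathrm{acc}(\mathcal{B}_i)\,,\qquad \mathcal{B}_i=\{w\in\mathcal{W}: iw=i\}.
\end{align}

\begin{theorem}[see {\cite[Theorems 7.3, 7.4]{BCLV}, \cite[Theorem 1.1]{BCV}}]\label{th:AL}
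From a Turing machine, one can compute a subgroup test and a rational $\xi_0>0$ such that the sofic value is $1$ if the machine halts, and at most $1-\xi_0$ otherwise.
\end{theorem}

\section{Main Results}
For a measurement channel with a classical input, define
\begin{align}
\chi_n(\M)=\frac1n\max_{\psi_{E^n},\,p_{A^n}}I(A^n;Y^n)\,,
\end{align}
where $E^n$ is in an arbitrary state $\psi_{E^n}$, independent of the input.

\begin{theorem}\label{th:main}
From a Turing machine and a positive integer $\Gamma$, one can compute Pauli measurement channels $\M_1,\M_2$ and rational numbers $R_1,R_2,L_2,R_\infty$ with the following properties.
\begin{enumerate}[1)]
\item The system $C$ of $\M_1$ is trivial, and
\begin{align}
\opC(\M_1,0)&\ge R_1+\Gamma &&\text{if the machine halts,}\\
\opC(\M_1,\infty)\le\sup_n\chi_n(\M_1)&\le R_1 &&\text{otherwise.}
\end{align}
\item For every machine, $\opC(\M_2,\infty)=R_\infty$. If the machine halts, then $(R_2,L_2)\in\opR(\M_2)$. Otherwise, every $(R,L)\in\opR(\M_2)$ satisfies
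\begin{align}
R-L\le R_2-L_2-\Gamma .
\end{align}
This part also holds for codes with a message-dependent measurement.
\end{enumerate}
\end{theorem}
The proof of Theorem~\ref{th:main} is given in Appendix~\ref{app:main}, following the preparations in Appendices~\ref{app:words}--\ref{app:channel}.

\begin{corollary}\label{cor}
Fix a positive integer $\Gamma$.
\begin{enumerate}[1)]
\item For each fixed $L\in[0,\infty]$, no algorithm takes a Pauli measurement channel $\M$ and returns $\opC(\M,L)$ within additive error $\Gamma$. The same is true of $\sup\{R-L:(R,L)\in\opR(\M)\}$, with or without message-dependent measurements.
\item For every computable function $N(\M)$ with positive integer values, there is a Pauli measurement channel $\M$ such that all rates in $\bigcup_{n\le N(\M)}\frac1n\inR(\M^{\otimes n})$, at any leakage, are at most $\opC(\M,0)-\Gamma$.
\end{enumerate}
\end{corollary}
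\begin{proof}
Part 1 follows from Theorem~\ref{th:main} with gap $2\Gamma+1$, since $\opC(\M_1,L)$ is non-decreasing in $L$. For part 2, observe that
\begin{align}\label{eq:nletter}
I(X;Y^n)-I(X;S)\le I(X;Y^n|S)\le I(A^n;Y^n|S)\le n\chi_n(\M).
\end{align}
Each $\chi_n$ can be computed to any accuracy by a search over a finite net. Apply the theorem with gap $\Gamma+1$. If every halting machine gave $\max_{n\le N(\M_1)}\chi_n(\M_1)\ge R_1+1$, then computing this maximum within $\frac13$ would decide the halting problem. Hence, for some halting machine, the maximum is less than $R_1+1\le\opC(\M_1,0)-\Gamma$.
\end{proof}

\begin{remark}
The corollary excludes any extension of part 2 of Theorem~\ref{th:PDB} to quantum CSI by a formula that an algorithm can approximate. Adding auxiliary systems of computably bounded dimension, or a computable number of letters, does not help. The statement concerns the class of channels. We do not exhibit one channel whose capacity is a non-computable number.
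\end{remark}

\begin{remark}
The quantity $\sup_n\chi_n$ is the passive environment-assisted capacity of Karumanchi, Mancini, Winter, and Yang \cite[Theorem 2]{KMWY}, who showed that entangled environments give superadditivity for channels with a quantum output. Since $\opC(\M_1,0)\le\sup_n\chi_n(\M_1)$ by (\ref{eq:genie}), Theorem~\ref{th:main} shows that this capacity is also uncomputable, even with a classical input and output.
\end{remark}

To illustrate the mechanism, we return to the channel of Example~\ref{ex:1}.

\begin{example}\label{ex:2}
Let $b=t^3$ and $\eta=t^{-2}$, for an integer $t\ge2$. By Bell measurements on her halves, Alice puts the registers of two channel uses in the state $|\Phi\rangle$, up to a known Pauli operator. She then draws one uniform label for both uses. The two outcomes agree up to a known flip, which she cancels with $f$, and so she sends one noiseless bit. Bob learns about $C^2$ only when both padded labels are shown, and then he learns $b$ bits. Thus,
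\begin{align}
\left(\tfrac12,\tfrac1{2t}\right)\in\opR(\M).
\end{align}
Now consider (\ref{eq:oneletter}). For given values of $(X,S)$, let $P$ be the label distribution and $\Delta=b-H(P)$. By the elementary bounds (\ref{eq:bloch})--(\ref{eq:small}),
\begin{align}
R\le I(X;Y|S)\le\EE\sum_uP(u)\langle\gamma(u)\rangle^2\le\frac{\EE\Delta+1}{b}\,,\qquad
L\ge I(C;Y|XS)\ge\eta\,\EE\Delta .
\end{align}
Hence $R\le L/t+t^{-3}$. At leakage $\frac1{2t}$, the single-letter formula gives at most $t^{-2}$, whereas the capacity is at least $\frac12$.
\end{example}

\section{Summary and Concluding Remarks}
We have considered masking over measurement channels whose state is entangled with the encoder's side information. With classical CSI, the region has a single-letter formula \cite{PDB}. With quantum CSI, no algorithm approximates it over all such channels, even within a fixed number of bits.

The codes responsible for this are simple. They use two-qubit Bell measurements followed by classical coding. The hard step is to choose which qubits to pair, since the best choice over a long block solves an undecidable problem on permutations.

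Two questions remain open. The first is whether the region is uncomputable when the alphabets and dimensions are fixed. The second is whether the capacity of a measurement channel is computable when the measurement may depend on the message and there is no masking requirement, as in \cite{AHW}. Theorem~\ref{th:main} covers each of these two relaxations separately, but not their combination.

\appendix
\section{Reduction to Fixed-Point Counts}\label{app:words}
We put Theorem~\ref{th:AL} in a linear form. Tests on fixed points of words are also the intermediate problem in \cite{Xiao}; we prove the version that we need. Let $\fix(w)$ be the fraction of points $i$ with $iw=i$. Call a word \emph{simple} if it is nonempty and no generator occurs in it twice, with either exponent.

\begin{lemma}\label{lem:words}
From a Turing machine, one can compute generators $\mathcal{G}$, simple words $w_1,\dots,w_{d-1}$, rational weights $\alpha_k\in[-1,1]$, and rationals $\nu_1$ and $\xi>0$, such that
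\begin{align}
\nu=\sup_{n,\sigma}\val(\sigma)\,,\qquad\val(\sigma)=\sum_{k=1}^{d-1}\alpha_k\fix(w_k)\,,
\end{align}
equals $\nu_1$ if the machine halts, and is at most $\nu_1-\xi$ otherwise.
\end{lemma}
\begin{proof}
Take the test of Theorem~\ref{th:AL}, and add a generator $e_{\mathcal{B}}$ for each $\mathcal{B}\subseteq\mathcal{W}$. Let $\mathcal{Q}$ consist of the pairs $(e_{\mathcal{B}},e_{\mathcal{B}'})$ with $\mathcal{B}\ne\mathcal{B}'$ and the pairs $(e_{\mathcal{B}},w)$ with $w\in\mathcal{B}$. For a point $i$, write $x_v=\ind\{iv\ne i\}$ and
\begin{align}
F(i)=\sum_{\mathcal{B}}\big(\mathrm{acc}(\mathcal{B})+|\mathcal{B}|\big)x_{e_{\mathcal{B}}}-\sum_{w\in\mathcal{W}}(1-x_w)-(|\mathcal{W}|+1)\sum_{(v,v')\in\mathcal{Q}}(x_v+x_{v'}-x_{vv'}).
\end{align}
We claim that $F(i)\le\mathrm{acc}(\mathcal{B}_i)$. Since $x_{vv'}\le\max(x_v,x_{v'})$, replacing the last summand by $x_vx_{v'}$ does not decrease the expression. If $x_{e_{\mathcal{B}}}$ then occurs in a nonzero product, setting it to zero does not decrease the expression either. After repeating this step, at most one $x_{e_{\mathcal{B}}}$ is nonzero, and its index satisfies $\mathcal{B}\subseteq\mathcal{B}_i$. The expression is now $-|\mathcal{B}_i|$ or $\mathrm{acc}(\mathcal{B})+|\mathcal{B}|-|\mathcal{B}_i|$, and the claim follows.

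Conversely, take two copies of any action of the original generators, and let $e_{\mathcal{B}}$ exchange the two copies of each $i$ with $\mathcal{B}_i=\mathcal{B}$. The two words in each pair of $\mathcal{Q}$ move disjoint sets. Hence, the last sum vanishes and $F(i)=\mathrm{acc}(\mathcal{B}_i)$. The sofic value is therefore the supremum of the average of $F$, which is a rational constant plus a sum of terms $\alpha\,\fix(w)$ with $w$ nonempty.

For each such term, with $w=s_1\cdots s_\kappa$, add new generators $s_1',\dots,s'_\kappa$ and replace the term by
\begin{align}
\alpha\,\fix(s_1'\cdots s_\kappa')-|\alpha|\sum_{l=1}^\kappa\big(1-\fix(s_l's_l^{-1})\big).
\end{align}
By the union bound, this is at most $\alpha\,\fix(w)$, with equality when each $s_l'$ acts as $s_l$. The supremum is unchanged, and all words are now simple. It remains to drop the constant and rescale.
\end{proof}

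\section{Information Theoretic Tools}\label{app:tools}
\subsection{Elementary Bounds}
A real linear combination of the $\gamma(a)$ with a unit coefficient vector squares to the identity. Hence, in every state (cf.\ \cite{WW,KPRLK}),
\begin{align}\label{eq:bloch}
\sum_a\langle\gamma(a)\rangle^2\le1 .
\end{align}
The function $1-h(\frac{1+\zeta}2)$ is a power series in $\zeta^2$ with no constant term and with nonnegative coefficients that sum to one. Thus,
\begin{align}\label{eq:binary}
1-h\left(\tfrac{1+\zeta}{2}\right)\le\zeta^2\qquad\text{for }|\zeta|\le1 .
\end{align}
Finally, let $U\in\{0,1\}^{b'}$ have $H(U)\ge b'-\Delta$, and let $|\mathcal{S}|\le2^{b'-b}$ with $b>0$. Then $H(U)\le1+b'-b\Pr(U\in\mathcal{S})$, and so
\begin{align}\label{eq:small}
\Pr(U\in\mathcal{S})\le\frac{\Delta+1}{b}.
\end{align}

\subsection{Monogamy Lemma}
Consider a target register and a finite set $\mathcal{J}$ of other registers, in an arbitrary joint state $\psi$. A random variable $\omega$, on which $\psi$ does not depend, specifies a set $\mathcal{A}(\omega)$ of settings for the target and one setting $a_j(\omega)$ for each $j\in\mathcal{J}$. Let $J\subseteq\mathcal{J}$ contain each register independently with probability $q$, independently of $\omega$. Measure $\gamma(a_j)$ on each $j\in J$, and let $\zeta_a(z)$ be the mean of $\gamma(a)$ on the target given $\omega$, $J$, and the outcomes $z$. Define
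\begin{align}
\mu=\EE\sum_{a\in\mathcal{A}(\omega)}\zeta_a(z)^2 .
\end{align}
Let $\beta$ be the probability that $\mathcal{A}(\omega)$ and $\mathcal{A}(\omega')$ intersect, for independent copies $\omega,\omega'$. For $j\in\mathcal{J}$, let $\delta(j)$ be the probability that they are disjoint, when the copies have the same value of $a_j$ and are conditionally independent given that value. Set $\delta=\min_j\delta(j)$, or $\delta=1$ if $\mathcal{J}$ is empty.

\begin{lemma}\label{lem:mono}
For $0<q\le\frac13$ and $\tau=q/(1-q)$,
\begin{align}
\mu\le\left(1-\tfrac{\delta}{3}\right)\tau+\tau^3+\sqrt\beta .
\end{align}
\end{lemma}
A single maximally entangled partner whose setting lies in $\mathcal{A}(\omega)$ gives $\mu=q$. The lemma says that, when $q$ and $\sqrt\beta/q$ are small, one can approach this value only if the setting of one fixed register is strongly correlated with $\mathcal{A}(\omega)$.

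\begin{proof}
Purify the state to $|\psi\rangle$, and write $(x,y)=\mathrm{Re}\langle x|y\rangle$. Let $\Pi_z$ be the projectors of the measurement on $J$, and set $\zeta_a(z)=0$ for outcomes of probability zero. Define
\begin{align}
O(\omega,J)=\sum_{a\in\mathcal{A}(\omega)}\sum_z\zeta_a(z)\,\gamma(a)\otimes\Pi_z\,,\qquad f(\omega,J)=O(\omega,J)|\psi\rangle .
\end{align}
The operator $O$ is Hermitian, and $O^2=\sum_z\sum_{a\in\mathcal{A}(\omega)}\zeta_a(z)^2\Pi_z$. Hence $\|f\|\le1$ by (\ref{eq:bloch}), and
\begin{align}\label{eq:mu}
\EE(\psi,f)=\EE\|f\|^2=\mu .
\end{align}
Suppose that $\mathcal{A}(\omega)\cap\mathcal{A}(\omega')=\emptyset$, and that $a_j(\omega)=a_j(\omega')$ for all $j\in J\cap J'$. Then the two families of projectors commute, so $O(\omega,J)$ and $O(\omega',J')$ anticommute, and
\begin{align}\label{eq:orth}
\big(f(\omega,J),f(\omega',J')\big)=0 .
\end{align}

Let $\epsilon_j(J)=(\ind\{j\in J\}-q)/\sqrt{q(1-q)}$. The products of these functions form an orthonormal basis, and we expand
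\begin{align}
f(\omega,J)=\sum_{\mathcal{S}\subseteq\mathcal{J}}f_{\mathcal{S}}(\omega)\prod_{j\in\mathcal{S}}\epsilon_j(J)\,,\qquad
\bar f_{\mathcal{S}}=\EE f_{\mathcal{S}}(\omega)\,,\qquad \mu_{\mathcal{S}}=\EE\|f_{\mathcal{S}}(\omega)\|^2 .
\end{align}
By (\ref{eq:mu}), $\sum_{\mathcal{S}}\mu_{\mathcal{S}}=\mu$ and $\|\bar f_\emptyset\|\ge\mu$. Couple $J$ and $J'$ by placing each register, independently, in $J$ alone with probability $q$, in $J'$ alone with probability $q$, and otherwise in neither. Then $\EE[\epsilon_j(J)\epsilon_j(J')]=-\tau$. For independent $\omega,\omega'$, (\ref{eq:orth}) gives
\begin{align}
\sum_{\mathcal{S}}(-\tau)^{|\mathcal{S}|}\|\bar f_{\mathcal{S}}\|^2=\EE\big(f(\omega,J),f(\omega',J')\big)\le\beta .
\end{align}
Dropping the nonempty sets of even size, we obtain
\begin{align}\label{eq:hoffman}
\mu^2\le\tau\sum_j\|\bar f_{\{j\}}\|^2+\tau^3\mu+\beta .
\end{align}

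Next, fix $j$ and draw $\omega,\omega'$ as in the definition of $\delta(j)$. Modify the coupling so that $J$ and $J'$ are independent at $j$, and still disjoint elsewhere. On the event $\mathcal{A}(\omega)\cap\mathcal{A}(\omega')=\emptyset$, (\ref{eq:orth}) applies. Multiplying it by $\epsilon_j(J)\epsilon_j(J')$ and averaging over $J,J'$ gives
$\sum_{\mathcal{S}\ni j}(-\tau)^{|\mathcal{S}|-1}(f_{\mathcal{S}}(\omega),f_{\mathcal{S}}(\omega'))=0$. Thus, on this event, $x=f_{\{j\}}(\omega)$ and $y=f_{\{j\}}(\omega')$ satisfy
\begin{align}
2(x,y)\le\sum_{\mathcal{S}\ni j,\,|\mathcal{S}|\ge2}\tau^{|\mathcal{S}|-1}\big(\|f_{\mathcal{S}}(\omega)\|^2+\|f_{\mathcal{S}}(\omega')\|^2\big).
\end{align}
For $v=\bar f_{\{j\}}$, we have
\begin{align}
\|v\|^2\le\|v\|^2+\|x+y-v\|^2=\|x-v\|^2+\|y-v\|^2+2(x,y).
\end{align}
Substitute the bound on $2(x,y)$ and integrate over the event, whose probability is at least $\delta$. All terms on the right are then nonnegative, so their integrals may be extended to the whole space. This yields
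\begin{align}
\delta\|v\|^2\le2\big(\mu_{\{j\}}-\|v\|^2\big)+2\sum_{\mathcal{S}\ni j,\,|\mathcal{S}|\ge2}\tau^{|\mathcal{S}|-1}\mu_{\mathcal{S}} .
\end{align}
Sum over $j$, and note that $|\mathcal{S}|\tau^{|\mathcal{S}|-1}\le1$ because $\tau\le\frac12$. We get
\begin{align}
\sum_j\|\bar f_{\{j\}}\|^2\le\frac{2\mu}{2+\delta}\le\left(1-\tfrac\delta3\right)\mu .
\end{align}
By (\ref{eq:hoffman}), $\mu^2\le[(1-\frac\delta3)\tau+\tau^3]\mu+\beta$, which implies the lemma.
\end{proof}

\section{Channel Construction}\label{app:channel}
Fix the words and weights of Lemma~\ref{lem:words}, and let $g=|\mathcal{G}|$. For a large integer $t>d$, set
\begin{align}
p=t^{-5},\qquad\eta=t^{-36},\qquad\eta_0=t^{-38},\qquad b=t^{58},\qquad\theta=\eta^2b=t^{-14}.
\end{align}
There are $d$ \emph{slots}. Slot $k<d$ serves the word $w_k$ and has length $b_k=kb$. Slot $d$, the \emph{tag}, has length $b_d=tb$. Number the generators by $\lambda_s\in[1:g]$, and set $\lambda_{s^{-1}}=\bar\lambda-\lambda_s$, where $\bar\lambda=2g+1$. Two letters satisfy $\lambda_s+\lambda_{s'}=\bar\lambda$ if and only if $s'=s^{-1}$.

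\emph{State and input.} For every letter $s\in\mathcal{L}$, the system $E$ has a register with the settings $(k,u)$, $k\in[1:d]$, $u\in\{0,1\}^{b_k}$. This register is in the state $|\Phi\rangle$ with a register of $E_0$. The input consists of \emph{labels} $U_{s,k}\in\{0,1\}^{b_k}$ and \emph{flip bits} $F_{s,k}$, for $s\in\mathcal{L}$ and $k\in[1:d]$. The input alphabet contains exactly those arrays that satisfy, for each word $w_k=s_1\cdots s_\kappa$,
\begin{align}\label{eq:tie}
U_{s_l^{-1},k}=U_{s_{l+1},k}\qquad\text{for }1\le l<\kappa .
\end{align}

\emph{Measurement.} Each register $s$ is assigned a uniform slot $K_s$, and is \emph{active} with probability $p$. On an active register, the channel measures $\gamma(K_s,U_{s,K_s})$, obtains $(-1)^{Z_s}$, and outputs $Z_s\oplus F_{s,K_s}$.

\emph{Display.} The channel selects a random subset of the following \emph{views} for display:
\begin{enumerate}[(i)]
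\item for each $s$, the register view $(U_{s,1},\dots,U_{s,d})$, with probability $\eta_0$;
\item for each $s$, the tag view $U_{s,d}$, with probability $\lambda_s\eta$;
\item for each $w_k=s_1\cdots s_\kappa$, the initial view $U_{s_1,k}$ and the final view $U_{s_\kappa^{-1},k}$, each with probability $\eta$, and both together with probability $\eta^2(1-\alpha_k/k)$.
\end{enumerate}
Apart from the correlation within each pair in (iii), all these random choices are independent. They do not depend on the input, and all are included in the output.

The channel $\M^{\mathrm{open}}$ outputs the contents of the displayed views, and has a trivial system $C$. The channel $\M^{\mathrm{pad}}$ has an additional qubit in $E$ for every bit of every view, forming an EPR pair with a qubit of $C$. It measures all these qubits in the computational basis, and outputs each displayed bit added modulo $2$ to its own pad bit. Both are Pauli measurement channels.

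Over $n$ uses, there are $2gn$ registers $r=(i,s)$, and we write $\lambda_r=\lambda_s$. Let $\Theta$ denote the channel's random choices, $J$ the active set, $U$ the array of all labels, and $W$ the contents of the displayed views before padding. Let $\bar b$ be the mean number of displayed bits per use, a rational number. A \emph{configuration} $(\psi,P)$ is a state $\psi$ of the $2gn$ registers together with a distribution $P$ of $U$, the state being independent of the labels. Define the redundancies of the outcomes and of the display by
\begin{align}
\sD(\psi,P)=2gnp-H(Z_J|U,\Theta)\,,\qquad \sG(P)=n\bar b-H(W|\Theta)\,,
\end{align}
and set
\begin{align}
R_*=\frac{gp^2}{d}\,,\qquad L_*=t\theta\sum_{s\in\mathcal{G}}\lambda_s\lambda_{s^{-1}}+\theta\,\frac{d(d-1)}2 .
\end{align}

\begin{proposition}\label{prop}
There is an integer $c$, computable from $g$ and $d$, such that the following hold for all $t\ge c$ and all $n$.
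\begin{enumerate}[a)]
\item For every action $\sigma$ on $[1:n]$, there is a configuration with
\begin{align}
\sD=nR_*\,,\qquad\sG\le n\big[L_*-\theta(\val(\sigma)-c/t)\big].
\end{align}
Its state is a product of states $|\Phi\rangle$ on pairs of registers, and $Z_J$ is independent of $U$ given $\Theta$.
\item Every configuration satisfies
\begin{align}
\sD-\sG\le n\big[R_*-L_*+\theta(\nu+c/t)\big].
\end{align}
\end{enumerate}
\end{proposition}

In the proof, the constants in $O(\cdot)$ depend only on $g$ and $d$, and can be computed from them by following the estimates. We assume that $t$ exceeds such a constant. Three scales appear: the measurements force registers to have partners at scale $t^2\theta$, the tags force the partners to be inverse letters at scale $t\theta$, and the words are evaluated at scale $\theta$.

\subsection{Direct Part}
Pair $(i,s)$ with $(is,s^{-1})$, and put every pair in the state $|\Phi\rangle$. In each slot, require the labels of paired registers to be equal. Together with (\ref{eq:tie}), these equalities divide the labels into classes. Assign independent uniform values to the classes. As $w_k$ is simple, a class in slot $k<d$ is either a single pair whose generator is absent from $w_k$, or a path
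\begin{align}\label{eq:path}
(i,s_1),\ (is_1,s_1^{-1}),\ (is_1,s_2),\ \dots,\ (iw_k,s_\kappa^{-1}).
\end{align}
The classes in slot $d$ are the pairs.

The outcomes of a pair are equal if both registers are active with the same slot, which has probability $p^2/d$. In all other cases, the observed outcomes are independent and uniform. This does not depend on $U$, and the $gn$ pairs give $\sD=nR_*$.

A class in slot $k$ that appears in $x$ displayed views contributes $\max(x-1,0)\,b_k\le\binom x2b_k$ to the redundancy. It therefore suffices to sum over the $O(n)$ pairs of views that share a class. A pair involving a register view contributes $O(\eta\eta_0tb)=O(\theta/t)$. The tag views of paired registers contribute $t\theta\lambda_s\lambda_{s^{-1}}$. The two end views of the path (\ref{eq:path}) are displayed together with probability
\begin{align}\label{eq:both}
\eta^2\left(1-\frac{\alpha_k}{k}\ind\{iw_k=i\}\right),
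\end{align}
and contribute $\theta(k-\alpha_k\ind\{iw_k=i\})$. Summing these terms proves part a.

\subsection{Converse Part}
For any family of views, define its redundancy as the mean, over $\Theta$, of the length of its displayed views minus their joint entropy. This difference is nonnegative for every value of $\Theta$. By subadditivity of entropy, redundancy is superadditive over disjoint families. In particular,
\begin{align}\label{eq:split}
\sG\ge\sG_{\mathrm{reg}}+\sG_{\mathrm{tag}}+\sG_{\mathrm{end}}\,,
\end{align}
where the terms correspond to the views of types (i), (ii), and (iii).

\subsubsection{Finding partners}
Let $\Delta=1/\eta_0$, so that $(\Delta+1)/b\le2t^{-20}=2p^4$. Call a register $r$ \emph{regular} if $H(U_{r,1},\dots,U_{r,d})\ge\sum_kb_k-\Delta$. In that case, $H(U_{r,k})\ge b_k-\Delta$ for each $k$. Every irregular register contributes at least $1$ to $\sG_{\mathrm{reg}}$, while omitting it from the definition of $\sD$ lowers $\sD$ by at most $p$.

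Given $U$ and the slots $K$, the outcomes of all registers have a joint distribution. Let $J_q$ contain each regular register independently with probability $q$. Differentiating $\EE|J_q|-H(Z_{J_q}|U,K,J_q)$ with respect to $q$, we write the value of $\sD$ for the regular registers as
\begin{align}
\int_0^p\sum_{r\text{ regular}}\big[1-H(Z_r|Z_{J_q\setminus\{r\}},U,K,J_q)\big]\,dq .
\end{align}
Apply Lemma~\ref{lem:mono} to the target $r$ and the other regular registers, with
\begin{align}
\omega=\big(U,(K_j)_{j\ne r}\big)\,,\qquad\mathcal{A}(\omega)=\{(k,U_{r,k}):k\in[1:d]\}\,,\qquad a_j=(K_j,U_{j,K_j}).
\end{align}
Denote its parameters by $\mu_r(q)$, $\beta_r$, and $\delta_r$. By (\ref{eq:binary}) and averaging over $K_r$, the term in square brackets is at most $\mu_r(q)/d$. By (\ref{eq:small}) for singletons, $\beta_r\le2dp^4$. The contribution of $r$ is therefore at most
\begin{align}
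\frac{p^2}{2d}\left(1-\frac{\delta_r}{3}\right)+O(p^3).
\end{align}
Call $r$ \emph{linked} if it is regular and $\delta_r\le t^{-2}$, and choose as its \emph{partner} a regular register $j\ne r$ that attains $\delta_r$. Let $N_0$ be the number of registers that are not linked. Since $p^2t^{-2}=t^2\theta$ and $p^3=\theta/t$,
\begin{align}\label{eq:step1}
\sD-\sG_{\mathrm{reg}}\le nR_*-\frac{t^2\theta}{6d}N_0+O(n\theta/t).
\end{align}

\subsubsection{Partners nearly determine each other's labels}
Let $r$ be linked, with partner $j$. Let $\pi_{kl}$ be the optimal probability of guessing $U_{r,k}$ from $U_{j,l}$. Two copies of $U_{r,k}$ that are conditionally independent given $U_{j,l}$ agree with probability at most $\pi_{kl}$. As $K_j$ is uniform and independent of $U$, the bound $\delta_r\le t^{-2}$ gives
\begin{align}\label{eq:row}
\sum_k\pi_{kl}\ge1-dt^{-2}\qquad\text{for every }l.
\end{align}
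If $k>l$, the guess lies in a fixed set of size at most $2^{b_l}\le2^{b_k-b}$. Hence, by (\ref{eq:small}),
\begin{align}\label{eq:tri}
\pi_{kl}\le2t^{-20}\qquad\text{for }k>l .
\end{align}
Fano's inequality gives $H(U_{r,k}|U_{j,l})\le1+(1-\pi_{kl})b_k$. Using the regularity of $r$ and then that of $j$,
\begin{align}
\sum_l(\pi_{kl}b_k-\Delta-1)\le\sum_lI(U_{r,k};U_{j,l})\le I(U_{r,k};U_{j,1},\dots,U_{j,d})+\Delta\le b_k+\Delta .
\end{align}
Thus,
\begin{align}\label{eq:col}
\sum_l\pi_{kl}\le1+O(t^{-20})\qquad\text{for every }k .
\end{align}
It follows by induction on $l$ that $\pi_{ll}\ge1-O(t^{-2})$. Indeed, the terms of (\ref{eq:row}) with $k>l$ are small by (\ref{eq:tri}), and those with $k<l$ are $O(t^{-2})$ by (\ref{eq:col}) and the induction hypothesis.

Since $b_k\le tb$, Fano's inequality now gives $H(U_{r,k}|U_{j,k})=O(b/t)$. The reverse conditional entropy exceeds this by at most $\Delta$. Therefore,
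\begin{align}\label{eq:close}
H(U_{r,k}|U_{j,k})+H(U_{j,k}|U_{r,k})=O(b/t)\qquad\text{for every }k .
\end{align}
The left-hand side satisfies the triangle inequality as a function of the two labels.

\subsubsection{Extracting a matching}
Join every linked register to its partner. The resulting graph has at most $N_0$ isolated vertices. A minimal edge cover of the other vertices consists of disjoint stars, each with at least two vertices. Divide each star into \emph{groups} of size $2$ or $3$, and regard each isolated vertex as a group of size $1$. Then (\ref{eq:close}) holds for any two registers of a group.

If exactly two tags of a group are displayed, their redundancy is at least $tb-O(b/t)$. For the tags of $r$ and $r'$, this event has probability at least $\lambda_r\lambda_{r'}\eta^2(1-2g\eta)$. Hence,
\begin{align}
\sG_{\mathrm{tag}}\ge t\theta\sum_Q\sum_{\{r,r'\}\subseteq Q}\lambda_r\lambda_{r'}-O(n\theta/t)\,,
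\end{align}
where $Q$ runs over the groups. Let $n_x$ be the number of groups of size $x$, and let $\lambda(Q)=\sum_{r\in Q}\lambda_r$. There are $gn+(n_1-n_3)/2$ groups, and $\sum_Q\lambda(Q)=gn\bar\lambda$. Expanding the squares gives the identity
\begin{align}
\sum_Q\sum_{\{r,r'\}\subseteq Q}\lambda_r\lambda_{r'}
=n\sum_{s\in\mathcal{G}}\lambda_s\lambda_{s^{-1}}+\frac{\bar\lambda^2}{4}(n_3-n_1)+\frac12\sum_Q\big(\lambda(Q)-\bar\lambda\big)^2 .
\end{align}
Call a group \emph{proper} if it has the form $\{(i,s),(i',s^{-1})\}$, and let $N_1$ be the number of other groups of size $2$ or $3$. An improper group of size $2$ has $|\lambda(Q)-\bar\lambda|\ge1$. As $n_1\le N_0$, we obtain
\begin{align}\label{eq:step3}
\sG_{\mathrm{tag}}\ge t\theta\Big[n\sum_{s\in\mathcal{G}}\lambda_s\lambda_{s^{-1}}+\frac{N_1}{2}-\frac{\bar\lambda^2}{4}N_0\Big]-O(n\theta/t).
\end{align}

\subsubsection{Evaluating the words}
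For each generator $s$, the proper groups $\{(i,s),(i',s^{-1})\}$ define a partial injection $i\mapsto i'$. Extend these injections to permutations, forming an action $\sigma$ on $[1:n]$. At most $N_0+3N_1$ registers lie outside proper groups.

For a fixed $k$, the $n$ paths (\ref{eq:path}) of this action are disjoint. Hence, all but $N_0+3N_1$ of them use proper groups only. Along such a path, (\ref{eq:tie}) and (\ref{eq:close}) show that the last label has conditional entropy $O(b/t)$ given the first. If both end views are displayed, their redundancy is thus at least $kb-O(b/t)$. The probability of this event is (\ref{eq:both}), and the pairs of end views are disjoint for distinct $(i,k)$. Consequently,
\begin{align}\label{eq:step4}
\sG_{\mathrm{end}}\ge n\theta\Big[\frac{d(d-1)}2-\val(\sigma)\Big]-O\big(\theta(N_0+N_1)\big)-O(n\theta/t).
\end{align}

Combining (\ref{eq:split}), (\ref{eq:step1}), (\ref{eq:step3}), and (\ref{eq:step4}),
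\begin{align}
\sD-\sG\le n\big[R_*-L_*+\theta\val(\sigma)+O(\theta/t)\big]-\theta N_0\Big[\frac{t^2}{6d}-O(t)\Big]-\theta N_1\Big[\frac t2-O(1)\Big].
\end{align}
The last two brackets are positive for large $t$, and $\val(\sigma)\le\nu$. This proves part b. \qed

\section{Proof of Theorem~\ref{th:main}}\label{app:main}
Apply Lemma~\ref{lem:words} to the Turing machine, choose $t\ge\max(c,4c/\xi)$, and set
\begin{align}
L^\circ=L_*-\theta(\nu_1-\xi/2)\,,\qquad\Gamma^\circ=\theta\xi/4 .
\end{align}
If the machine halts, some action on some $[1:n_0]$ has value at least $\nu_1-\xi/4$. Its configuration in Proposition~\ref{prop}a satisfies
\begin{align}\label{eq:yes}
\sD=n_0R_*\,,\qquad\sG\le n_0L^\circ .
\end{align}
If the machine does not halt, Proposition~\ref{prop}b shows that every configuration, of every length $n$, satisfies
\begin{align}\label{eq:no}
\sD-\sG\le n(R_*-L^\circ-\Gamma^\circ).
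\end{align}
We first prove both parts with the gap $\Gamma^\circ$.

Both direct parts use the following preparation, on each block of $n_0$ uses. For every pair of registers in the configuration, Alice performs Bell measurements on the corresponding qubits of her two halves. The pair is left in the state $|\Phi\rangle$, up to a Pauli operator that is determined by her outcome $V$. Conjugation by a Pauli operator maps each $\gamma(k,u)$ to $\pm\gamma(k,u)$. After choosing the labels, Alice knows these signs, and adds them to her intended flip bits. Given the labels and the intended flip bits, the output is then distributed as for the state $\psi$ of the configuration, for every value of $V$. Fewer than $n_0$ uses are left over at the end. On those, she measures nothing and sends a fixed input, which does not affect the asymptotic rates.

\subsection*{Part 1}
Consider $\M^{\mathrm{open}}$, with its registers in a state $\psi$ that is independent of the input. The output consists of $\Theta$, $W$, and $|J|$ flipped outcomes. Hence,
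\begin{align}\label{eq:open}
I(A^n;Y^n)=H(Y^n|\Theta)-H(Z_J|U,\Theta)\le H(W|\Theta)+2gnp-H(Z_J|U,\Theta)=n\bar b+\sD-\sG\,,
\end{align}
with equality when the flip bits are uniform and independent of the labels.

\emph{Direct part.} Suppose that the machine halts. The preparation turns each block into one use of a classical memoryless channel that does not depend on $V$. By Shannon's coding theorem, (\ref{eq:yes}), and (\ref{eq:open}), every rate below $\bar b+R_*-L^\circ$ is achievable. The output is independent of $V$, and $C$ is trivial, so the leakage is zero.

\emph{Converse part.} In any code of Definition~\ref{def:code}, $M$ and $V$ are independent. Given $V=v$, the systems $E^n$ are in a state that is independent of $(M,A^n)$. Thus,
\begin{align}\label{eq:genie}
I(M;Y^n)\le I(M;Y^n|V)\le I(A^n;Y^n|V)\le n\chi_n\,,
\end{align}
and Fano's inequality gives $\opC(\M^{\mathrm{open}},\infty)\le\sup_n\chi_n$. If the machine does not halt, then (\ref{eq:no}) and (\ref{eq:open}) give $\chi_n\le\bar b+R_*-L^\circ-\Gamma^\circ$ for all $n$.

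\subsection*{Part 2}
Consider $\M^{\mathrm{pad}}$. After the channel acts, $C^n$ is a classical copy of the pad. It is uniform, and independent of $(M,V,A^n,\Theta,Z_J)$. Let $\widetilde W$ denote the padded display.

\emph{Direct part.} Suppose that the machine halts. In each block, Alice performs the preparation and draws fresh labels from the distribution $P$ of the configuration, independently of $(M,V)$. This randomization is part of the mixed input state $\rho^{m,v}$. The message determines only the intended flip bits. By Proposition~\ref{prop}a, the flipped outcomes form a classical channel for these bits that depends on neither the labels nor $V$. Its mutual information under uniform inputs is $\sD=n_0R_*$, so every rate below $R_*$ is achievable.

Given $\Theta$, the flipped outcomes are independent of $(C^n,V,\widetilde W)$, and $V$ is independent of $(C^n,\widetilde W)$. The leakage is therefore $I(C^n;\widetilde W|\Theta)$, which equals $\sG\le n_0L^\circ$ per block. Hence, $(R_*,L^\circ)\in\opR(\M^{\mathrm{pad}})$.

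\emph{Converse part.} Consider any code, possibly with a message-dependent measurement. Each value of $(M,V)$ determines a configuration. Averaging over these values,
\begin{align}\label{eq:rate}
I(M;Y^n)\le H(Y^n|\Theta)-H(Y^n|M,V,A^n,\Theta)\le(n\bar b+2gnp)-\big(n\bar b+H(Z_J|U,\Theta,M,V)\big)=\EE\,\sD .
\end{align}
For the leakage, all variables are classical, and so
\begin{align}
I(C^nV;Y^n)+H(M|Y^n)&\ge I(C^nV;Y^nM)\ge I(C^n;\widetilde W|\Theta,M,V)\nonumber\\
&=n\bar b-H(W|\Theta,M,V)=\EE\,\sG .
\end{align}
Since $nR=I(M;Y^n)+H(M|Y^n)$, it follows that
\begin{align}
nR-I(C^nV;Y^n)\le\EE[\sD-\sG]+2H(M|Y^n).
\end{align}
If the machine does not halt, (\ref{eq:no}) and Fano's inequality give $R-L\le R_*-L^\circ-\Gamma^\circ$ throughout the region.

\emph{Capacity without masking.} Expand $H(Z_J|U,\Theta)$ by the chain rule, in a fixed order of the registers. The slot of the current register is uniform, and independent of the labels and of the earlier slots and outcomes. By (\ref{eq:bloch}) and (\ref{eq:binary}), an active register therefore has conditional entropy at least $1-1/d$. Thus $\sD\le2gnp/d$, and (\ref{eq:rate}) bounds every achievable rate by $2gp/d$. To attain this rate, Alice sets all labels to zero and measures $\gamma(1,0\cdots0)$ on her half of each register. The flip bit of slot $1$ then passes through an erasure channel with success probability $p/d$. Hence, $\opC(\M^{\mathrm{pad}},\infty)=2gp/d$, with or without message-dependent measurements.

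\subsection*{Amplification}
Let $N=\lceil\Gamma/\Gamma^\circ\rceil$, and take $\M_1=(\M^{\mathrm{open}})^{\otimes N}$ and $\M_2=(\M^{\mathrm{pad}})^{\otimes N}$. A code of length $n$ for either channel is a code of length $nN$ for the original one. The converse bounds above hold at every blocklength, so all rates and leakages are multiplied by $N$. The theorem follows with
\begin{align}
R_1=N(\bar b+R_*-L^\circ-\Gamma^\circ)\,,\qquad R_2=NR_*\,,\qquad L_2=NL^\circ\,,\qquad R_\infty=2Ngp/d .
\end{align}
\qed

\end{document}
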